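\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ball}{\mathrm{Ball}(\rho)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Consistency Proof for\\ Trimmed Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trimmed estimator of Liu, Takeda, Suzuki and Fukumizu fits a sparse
density ratio while discarding the samples with the largest ratios. However,
its error analysis has to track which samples are discarded, at the cost of
several lemmas and extra assumptions. We give a short proof that needs no such
tracking, because the term it controls always has a favorable sign. The outlier
and truncation theorems follow with fewer hypotheses and smaller constants. The
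underlying base theorem is false as printed. We prove it with its printed
constants when the reference weights are optimal and the sparsity is
$o(\sqrt{n_q})$, show that neither proviso can be dropped, and prove a
corrected version for arbitrary weights and sparsity.
\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) compares two distributions without estimating
either one, and is used for change detection, two-sample inference and domain
adaptation. Since a few points with very large ratios can dominate the fit, Liu,
Takeda, Suzuki and Fukumizu \cite{LTSF} proposed trimming them. Their main
result is a base theorem bounding the parameter error. They apply it to data
with outliers and to a ratio model that holds only below a quantile.

However, the base theorem assumes a \emph{coherence} condition, which limits the
effect of replacing the ideal sample weights by the fitted ones. Checking this
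condition is the longest part of the analysis, and it is done twice.

\paragraph{Outliers}
A Lipschitz assumption and a wide gap between good and bad points are used to
show that the fitted weights select exactly the good points.

\paragraph{Truncation}
Points near the cutoff can change sides as the parameter moves. They are counted
using quantile perturbation, a regularity condition on the distribution
function, and the Dvoretzky--Kiefer--Wolfowitz inequality.

\medskip
This strategy comes from the theory of trimmed M-estimators \cite{YL,YLA}, where
one minimizes over both the parameter and the weights and the problem is not
convex. For DRE without trimming, Kim, Liu and Kolar \cite{KLK} combine the
convex theory of \cite{NRWY} with a Hoeffding bound on the gradient, and no
fitted weights arise. More recent work on robust DRE \cite{NF,SKV} studies
different estimators. We know of no proof of the bounds in \cite{LTSF} other
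than the original one.

In this paper, we show that coherence is automatic. At the fitted parameter the
fitted weights minimize the objective, and at the true parameter the ideal
weights do. Subtracting these two inequalities proves coherence with both
constants equal to zero, which replaces Lemmas 2 and 3 of \cite{LTSF}. We also
replace the Hessian calculation of their Lemma 1 by a scalar inequality. The
concentration lemma that they import from \cite{Liu17} is replaced by
Hoeffding's inequality.

The tools are classical. The trimmed objective is, up to sign and scale, a
conditional value-at-risk \cite{RU}, and the sign argument is the usual
monotonicity of subgradients. Our curvature bound uses the standard formula for
the symmetrized Kullback--Leibler divergence in an exponential family. As in
\cite{LTSF}, it compares tilted weights with uniform ones. We treat the $\ell_1$
penalty as in \cite{NRWY,LW}, and use bounded ratios and features in the manner
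of \cite{KLK}. Our contribution is to observe that these tools suffice.

One qualification is necessary: Theorem 1 of \cite{LTSF} is false in its literal
generality, because of a reversed sign and slips in the constants. We state
exactly what must change. Its applications, Theorems 2 and 3 of \cite{LTSF}, are
recovered in full.

Section~\ref{sec:pre} recalls the estimator. Section~\ref{sec:main} states the
bounds and compares them with the originals, and Section~\ref{sec:concl}
concludes. The proofs are in Section~\ref{sec:app} and the counterexamples in
Section~\ref{sec:ex}.

\section{Preliminary: The Trimmed Estimator}\label{sec:pre}

Let $X_p=\{x_1,\dots,x_{n_p}\}$ and $X_q=\{y_1,\dots,y_{n_q}\}$ be two samples,
and let $f$ be a feature map into $\mathbb{R}^d$. The ratio of the densities $p$
and $q$ of distributions $P$ and $Q$ is modelled by
\[
\hat r(x;\delta):=\exp\big[\ip{\delta}{f(x)}-A(\delta)\big],\qquad
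A(\delta):=\log\frac1{n_q}\sum_{j=1}^{n_q}\exp\ip{\delta}{f(y_j)}.
\]
For a retained fraction $\nu\in(0,1]$, put
\[
W:=\big\{w\in[0,1/n_p]^{n_p}:\ip{\one}{w}=\nu\big\},\qquad
\cL(\delta,w):=\sum_{i=1}^{n_p}w_i\log\hat r(x_i;\delta).
\]
Let $\lambda,\rho>0$ and $\Ball:=\{\delta:\|\delta\|_1\le\rho\}$. The estimator
is any saddle point $(\hat\delta,\hat w)$ of the penalized objective, that is,
\begin{equation}\label{eq:saddle}
\hat\delta\in\arg\max_{\delta\in\Ball}
 \big[\cL(\delta,\hat w)-\lambda\|\delta\|_1\big],\qquad
\hat w\in\arg\min_{w\in W}\cL(\hat\delta,w).
\end{equation}
Since $A$ is convex, the first condition holds whenever $\hat\delta\in\Ball$
satisfies the stationarity condition
$\nabla\cL(\hat\delta,\hat w)\in\lambda\,\partial\|\hat\delta\|_1$ used in
\cite{LTSF}. Gradients are always taken in $\delta$.

For any $\delta$, a minimizer of $\cL(\delta,\cdot)$ over $W$ is found greedily.
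Fill the weights up to $1/n_p$, in increasing order of $\ip{\delta}{f(x_i)}$,
until their total is $\nu$.

\section{Error Bounds in High-dimensional Settings}\label{sec:main}

We first give a deterministic bound, and then specialize it to the two sampling
models of \cite{LTSF}.

\paragraph{Notations:}
The target $\delta^*\in\Ball$ has support $S$ of size $k$. The error is
$u:=\hat\delta-\delta^*$, and $\|\cdot\|$ is the Euclidean norm. The reference
weights $w^*\in\mathbb{R}^{n_p}$ have total $\nu$. We call them \emph{optimal}
if they minimize $\cL(\delta^*,\cdot)$ over $W$. Define
\[
g:=\|\nabla\cL(\delta^*,w^*)\|_\infty,\qquad
H:=\ip{\nabla\cL(\hat\delta,\hat w)-\nabla\cL(\hat\delta,w^*)}{u}.
\]
Let $\Sigma$ be the empirical covariance of $f(y_1),\dots,f(y_{n_q})$, with
divisor $n_q$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate
vectors.

\subsection{The Base Theorem}

We use Assumptions 1 and 2 of \cite{LTSF}, writing $\kappa$ for their
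$\kappa_1'$.

\begin{assumption}\label{as:ratio}
There are constants $0<c_1<1<c_2$ such that
$\exp\ip{\delta^*+v}{f(y_j)}\in[c_1,c_2]$ for all $j$ and all $v\in\Ball$. We
write $C_r:=c_2/c_1$.
\end{assumption}

\begin{assumption}\label{as:rsc}
There are constants $\kappa,c>0$ such that
$v^\top\Sigma v\ge\kappa\|v\|^2-\frac{c}{\sqrt{n_q}}\|v\|_1^2$ for all
$v\in\mathbb{R}^d$.
\end{assumption}

\begin{thm}\label{thm:base}
Under Assumptions \ref{as:ratio} and \ref{as:rsc}, every saddle point has the
following properties.
\begin{enumerate}
\item[(i)] If $w^*$ is optimal, then $H\le0$.
\item[(ii)] Let $w^*$ be arbitrary, and suppose that for some
$\kappa_2,\tau_2\ge0$,
\begin{equation}\label{eq:coh}
H\le\kappa_2\|u\|^2+\tau_2\|u\|_1.
\end{equation}
Take any $C\ge C_r$ with $\nu\kappa>C\kappa_2$. If
$\lambda\ge\varepsilon:=g+\tau_2+\frac{2\rho\nu c}{C\sqrt{n_q}}$, then
\[
\|u\|\le\frac{C}{\nu\kappa-C\kappa_2}\,\sqrt k\,(\lambda+\varepsilon).
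\]
\item[(iii)] If $w^*$ is optimal, $\lambda\ge2g$ and $16kc/\sqrt{n_q}<\kappa$,
then
\[
\|u\|\le\frac{C_r}{\nu(\kappa-16kc/\sqrt{n_q})}\cdot\frac{3\sqrt k\,\lambda}{2}.
\]
\end{enumerate}
\end{thm}

If Assumption~\ref{as:rsc} holds with probability tending to one, so do the
conclusions. If $w^*$ has some other positive total, the proof of (ii) is
unchanged, with that total in place of $\nu$.

\paragraph{Remark:}
Theorem 1 of \cite{LTSF} assumes $H\ge-\kappa_2\|u\|^2-\tau_2\|u\|_1$,
$\nu\kappa>2C_r^2\kappa_2$ and
\begin{equation}\label{eq:oldlam}
\lambda\ge2\max\Big[g,\ \frac{\rho\nu c}{2C_r^2\sqrt{n_q}},\ \tau_2\Big],
\end{equation}
and asserts
\begin{equation}\label{eq:oldbound}
\|u\|\le\frac{C_r^2}{\nu\kappa-2C_r^2\kappa_2}\cdot\frac{3\sqrt k\,\lambda}{2}.
\end{equation}

\emph{For optimal weights}, part (iii) proves exactly this implication, with no
coherence hypothesis, as soon as $16kc/\sqrt{n_q}\le(1-1/C_r)\kappa$. This holds
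eventually if $k=o(\sqrt{n_q})$. When $k$ is of order $\sqrt{n_q}$, the printed
constant can fail (Example 2). For every $k$, parts (i) and (ii) with $C=4C_r^2$
show that \eqref{eq:oldlam} still gives
$\|u\|\le8C_r^2\sqrt k\,\lambda/(\nu\kappa)$.

\emph{For arbitrary weights}, two corrections are unavoidable. First, $H$ must
be bounded from above, as in \eqref{eq:coh} (Example 1). A lower bound is right
for a loss, as in \cite{YLA}, but $\cL$ is maximized. Second, even with this
correction, \eqref{eq:oldlam} implies no bound of order $\sqrt k\,\lambda$
(Example 3). Part (ii) with $C=C_r^2$ proves \eqref{eq:oldbound} for every $k$
once $\lambda\ge2\varepsilon$, and replacing the leading $2$ in
\eqref{eq:oldlam} by $12$ ensures this. The original argument, with its signs
and constants repaired, gives the case $C=2C_r^2$, $\lambda\ge2\varepsilon$ of
part (ii).

\subsection{Consistency under the Outlier Setting}

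In this subsection and the next, $d\ge3$ and $X_q$ is i.i.d.\ from $Q$.
Assumption~\ref{as:ratio} holds almost surely, and Assumption~\ref{as:rsc} holds
with probability at least $1-\eta$. We need one more condition.

\begin{assumption}\label{as:range}
There is a set $\mathcal X$ with $P(\mathcal X)=Q(\mathcal X)=1$ such that
$\|f(x)-f(x')\|_\infty\le D$ for all $x,x'\in\mathcal X$.
\end{assumption}

Put $K:=(4D+2C_rD+2\rho c)^2$. This constant stays bounded even if $\rho$ varies
with the sample size (see the end of Section~\ref{sec:lem2}).

\paragraph{Setting:}
We have $p\propto q\exp\ip{\delta^*}{f}$. The sample $X_p$ consists of a set $G$
of i.i.d.\ points from $P$ and a set $B$ of outliers, and $\nu=|G|/n_p$. The
outliers may depend on all the other data and may lie outside $\mathcal X$. We
require only that $\ip{\delta^*}{f(x')}\ge\ip{\delta^*}{f(x)}$ for all $x'\in B$
and $x\in G$.

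\begin{thm}\label{thm:out}
Under Assumptions \ref{as:ratio}--\ref{as:range}, let
$\lambda\ge2\sqrt{K\log d/\min(|G|,n_q)}$. With probability at least
$1-\eta-4/d$,
\begin{equation}\label{eq:final}
\|\hat\delta-\delta^*\|\le\frac{C_r}{\nu\kappa}\cdot\frac{3\sqrt k\,\lambda}{2}.
\end{equation}
\end{thm}

\paragraph{Remark:}
This contains Theorem 2 of \cite{LTSF}. That theorem assumes
\begin{equation}\label{eq:lip}
\sup_x\big|\log\hat r(x;\delta^*+v)-\log\hat r(x;\delta^*)\big|
\le C_{\rm lip}\|v\|_1\qquad(v\in\Ball),
\end{equation}
and taking $v=\rho\mathbf e_l$ gives Assumption~\ref{as:range} with
$D=2C_{\rm lip}$. It also assumes $n_q\ge\gamma|G|^2$ for some $\gamma\in(0,1]$,
and $\lambda\ge2\sqrt{K_1\log d/|G|}$ for an unspecified constant $K_1$. With
$K_1=K/\gamma$ our condition on $\lambda$ follows. Our bound \eqref{eq:final} is
smaller than its bound $3C_r^2\sqrt k\,\lambda/(\nu\kappa)$, and the probability
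tends to one in its regime $d\to\infty$, $\eta\to0$.

The original theorem further requires a gap of $3C_{\rm lip}\rho$ between the
log ratios on $G$ and on $B$. Removing this requirement matters. Taking
$v=-\delta^*$ in \eqref{eq:lip} gives
$|\log\hat r(x;\delta^*)|\le C_{\rm lip}\rho$ for all $x$, so no outlier can
satisfy it.

\subsection{Consistency under the Truncation Setting}

\paragraph{Setting:}
The sample $X_p$ is i.i.d.\ from $P$. A sublevel set
$E=\{x:\ip{\delta^*}{f(x)}<t\}$ has $P(E)=\nu$, and
$p\propto q\exp\ip{\delta^*}{f}$ is required only on $E$. Let $b$ be the number
of points of $X_q$ outside $E$.

\begin{thm}\label{thm:trunc}
Under Assumptions \ref{as:ratio}--\ref{as:range}, let
\[
\lambda\ge2\left[\sqrt{\frac{K\log d}{\min(n_p,n_q)}}+\frac{C_rD\,b}{n_q}\right].
\]
Then \eqref{eq:final} holds with probability at least $1-\eta-5/d$.
\end{thm}

\paragraph{Remark:}
This contains Theorem 3 of \cite{LTSF}, where $E$ is called
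$\overline X(\delta^*)$. Their Assumption 4, at zero perturbation, excludes an
atom at the $\nu$-quantile, so $P(E)=\nu$. Their Assumption 5 states that
$\|f\|_\infty\le C_q$ everywhere, so we may take $D=2C_q$. With
$m=|X_p\cap E|$, they assume $n_q\ge\gamma m^2$ for some $\gamma\in(0,1]$, and
\[
\lambda\ge2\Big[\sqrt{K_1'\log d/m}+2C_r^2C_q\,b/n_q\Big].
\]
Since $\min(n_p,n_q)\ge\gamma m$, our condition follows with $K_1'=K/\gamma$.
Again \eqref{eq:final} is smaller than their bound, which is
$12C_r^2\sqrt k\,\lambda/(\nu\kappa)$. We do not need their quantitative
condition on the distribution function, or their lower bound on $\nu$, which
grows like $\sqrt k$.

\section{Conclusion}\label{sec:concl}

The trimmed estimator can be analyzed without knowing which samples it retains.
Optimality of the weights gives the trimming term a favorable sign. What remains
is a scalar inequality, the usual $\ell_1$ argument and Hoeffding's inequality.
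The same proof removes the outlier gap and the quadratic sample size requirement
on $X_q$.

\section{Appendix}\label{sec:app}

\subsection{Lemma \ref{lem:curv}}

\begin{lem}\label{lem:curv}
Under Assumption~\ref{as:ratio}, if $\delta,\delta'\in\Ball$ and
$v=\delta'-\delta$, then
\[
\ip{\nabla A(\delta')-\nabla A(\delta)}{v}\ge v^\top\Sigma v/C_r.
\]
\end{lem}

\begin{proof}
Dividing the bounds of Assumption~\ref{as:ratio} at $\delta^*+\theta$ and
$\delta^*-\theta$ gives
\begin{equation}\label{eq:range}
C_r^{-1/2}\le\exp\ip{\theta}{f(y_j)}\le C_r^{1/2}\qquad(\theta\in\Ball).
\end{equation}
So $r_j:=\hat r(y_j;\delta)$ and $r_j':=\hat r(y_j;\delta')$ are at least
$1/C_r$. The numbers $s_j:=\log r_j'-\log r_j$ differ from $\ip{v}{f(y_j)}$ by a
constant, and $\sum_j(r_j'-r_j)=0$. Hence
\[
\ip{\nabla A(\delta')-\nabla A(\delta)}{v}
=\frac1{n_q}\sum_j(r_j'-r_j)s_j
\ge\frac1{C_rn_q}\sum_js_j^2
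\ge\frac{v^\top\Sigma v}{C_r}.
\]
The first inequality holds because $\exp$ has slope at least $1/C_r$ between
$\log r_j$ and $\log r_j'$. The second holds because a second moment is at least
the variance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:base}}

\begin{proof}
(i) The weights $\hat w$ and $w^*$ have the same total, so $A$ cancels from
$\ell:=\cL(\cdot,\hat w)-\cL(\cdot,w^*)$, and $\ell$ is linear. Optimality of
$\hat w$ gives $\ell(\hat\delta)\le0$, and optimality of $w^*$ gives
$\ell(\delta^*)\ge0$. Thus $H=\ell(\hat\delta)-\ell(\delta^*)\le0$.

(ii) By \eqref{eq:saddle}, moving from $\hat\delta$ towards $\delta^*$ cannot
increase $\cL(\cdot,\hat w)-\lambda\|\cdot\|_1$. By convexity of the norm and
then the triangle inequality on $S$,
\[
-\ip{\nabla\cL(\hat\delta,\hat w)}{u}
\le\lambda(\|\delta^*\|_1-\|\hat\delta\|_1)
\le\lambda(\|u_S\|_1-\|u_{S^c}\|_1).
\]
Also $\nabla\cL(\delta^*,w^*)-\nabla\cL(\hat\delta,w^*)
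=\nu[\nabla A(\hat\delta)-\nabla A(\delta^*)]$. So for any $C\ge C_r$,
Lemma~\ref{lem:curv} gives
\begin{align}
\frac{\nu}{C}\,u^\top\Sigma u
&\le\ip{\nabla\cL(\delta^*,w^*)}{u}+H-\ip{\nabla\cL(\hat\delta,\hat w)}{u}
\notag\\
&\le g\|u\|_1+H+\lambda(\|u_S\|_1-\|u_{S^c}\|_1).\label{eq:basic}
\end{align}
Now use Assumption~\ref{as:rsc}, the bound $\|u\|_1\le2\rho$, and
\eqref{eq:coh}:
\[
\Big(\frac{\nu\kappa}{C}-\kappa_2\Big)\|u\|^2
\le\varepsilon\|u\|_1+\lambda(\|u_S\|_1-\|u_{S^c}\|_1)
\le(\lambda+\varepsilon)\sqrt k\,\|u\|.
\]
The last step uses $\lambda\ge\varepsilon$ and $\|u_S\|_1\le\sqrt k\|u\|$.

(iii) Here $H\le0$ and $g\le\lambda/2$, so \eqref{eq:basic} with $C=C_r$ gives
\[
0\le\frac{\nu}{C_r}\,u^\top\Sigma u
\le\frac\lambda2\big(3\|u_S\|_1-\|u_{S^c}\|_1\big)
\le\frac{3\lambda}{2}\sqrt k\,\|u\|.
\]
In particular $\|u\|_1\le4\|u_S\|_1\le4\sqrt k\|u\|$. Assumption~\ref{as:rsc}
then gives $u^\top\Sigma u\ge(\kappa-16kc/\sqrt{n_q})\|u\|^2$, and the claim
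follows.
\end{proof}

\subsection{Lemma \ref{lem:grad}}\label{sec:lem2}

For the two applications it remains to bound $g$. For any $\mu\in\mathbb{R}^d$,
\begin{equation}\label{eq:split}
\nabla\cL(\delta^*,w^*)
=\sum_iw_i^*\,(f(x_i)-\mu)-\nu\,(\nabla A(\delta^*)-\mu).
\end{equation}
Hoeffding's inequality \cite{Hoeffding} states that the average of $n$
independent centered variables in $[-M,M]$ exceeds $s>0$ in absolute value with
probability at most $2\exp(-ns^2/(2M^2))$. We use it with $s=M\omega_n$, where
\[
\omega_n:=2\sqrt{\log d/n}.
\]
The failure probability is then at most $2/d^2$ for a scalar average, and at
most $2/d$ for the sup norm of an average in $\mathbb{R}^d$.

\begin{lem}\label{lem:grad}
Let $X_q$ be i.i.d.\ from $Q$, and let Assumptions \ref{as:ratio} and
\ref{as:range} hold. Suppose $p\propto q\exp\ip{\delta^*}{f}$ on a fixed set $E$
with $P(E)>0$. Put $\mu:=\mathbb{E}_P[f\mid E]$ and $b:=\#\{j:y_j\notin E\}$.
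With probability at least $1-2/d$,
\[
\|\nabla A(\delta^*)-\mu\|_\infty\le C_rD\,(\omega_{n_q}+b/n_q).
\]
\end{lem}

\begin{proof}
Let $\xi_j:=(f(y_j)-\mu)\exp\ip{\delta^*}{f(y_j)}$, so that
\[
\nabla A(\delta^*)-\mu=e^{-A(\delta^*)}\,\frac1{n_q}\sum_j\xi_j.
\]
By \eqref{eq:range}, $e^{-A(\delta^*)}\le\sqrt{C_r}$ and
$\|\xi_j\|_\infty\le\sqrt{C_r}\,D$. The vectors $\xi_j1_E(y_j)$ are independent,
and their mean is a multiple of $\int_E(f-\mu)\,dP=0$. With probability at least
$1-2/d$, their average has sup norm at most $\sqrt{C_r}\,D\,\omega_{n_q}$. The
terms with $y_j\notin E$ add at most $\sqrt{C_r}\,D\,b/n_q$.
\end{proof}

We also note that \eqref{eq:range} at $\theta=\rho\mathbf e_1$ gives
$\rho^2\Sigma_{11}\le\frac14\log^2C_r$, while Assumption~\ref{as:rsc} gives
$\Sigma_{11}\ge\kappa/2$ once $n_q\ge4c^2/\kappa^2$. Then
$\rho\le(\log C_r)/\sqrt{2\kappa}$, so $K$ is bounded in terms of $D$, $C_r$,
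$\kappa$ and $c$.

\subsection{Proof of Theorem \ref{thm:out}}

\begin{proof}
Let $w^*$ equal $1/n_p$ on $G$ and $0$ on $B$. These are greedy weights at
$\delta^*$, so they are optimal and $H\le0$. Take $E$ to be the whole space and
$\mu=\mathbb{E}_Pf$. Apply Hoeffding's inequality to the first term of
\eqref{eq:split} and Lemma~\ref{lem:grad} to the second. With probability at
least $1-4/d$,
\[
g\le D\,\omega_{|G|}+C_rD\,\omega_{n_q}.
\]
In Theorem~\ref{thm:base}(ii), take $C=C_r$ and $\kappa_2=\tau_2=0$. Since
$\log d\ge1$, the choice of $K$ gives
$\varepsilon\le g+2\rho c/\sqrt{n_q}\le\lambda/2$. So \eqref{eq:final} follows
whenever Assumption~\ref{as:rsc} also holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trunc}}

\begin{proof}
Let $w^*$ be greedy weights at $\delta^*$, so again $H\le0$. Put
$\bar w_i:=1_E(x_i)/n_p$. The points of $E$ come first in the greedy order, so
one of $w^*$ and $\bar w$ dominates the other in every coordinate. Hence
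\[
\|w^*-\bar w\|_1=\Big|\frac1{n_p}\sum_i\big(1_E(x_i)-\nu\big)\Big|.
\]
With $\mu=\mathbb{E}_P[f\mid E]$, the first term of \eqref{eq:split} therefore
has sup norm at most
\[
\Big\|\frac1{n_p}\sum_i1_E(x_i)(f(x_i)-\mu)\Big\|_\infty
+D\,\Big|\frac1{n_p}\sum_i\big(1_E(x_i)-\nu\big)\Big|.
\]
Both averages have independent centered terms, bounded by $D$ and $1$
respectively. By Hoeffding's inequality and Lemma~\ref{lem:grad}, with
probability at least $1-5/d$,
\[
g\le2D\,\omega_{n_p}+C_rD\,(\omega_{n_q}+b/n_q).
\]
As before, $g+2\rho c/\sqrt{n_q}\le\lambda/2$, and Theorem~\ref{thm:base}(ii)
with $C=C_r$ and $\kappa_2=\tau_2=0$ gives \eqref{eq:final}.
\end{proof}

\section{Counterexamples}\label{sec:ex}

These examples justify the differences between Theorem~\ref{thm:base} and the
printed base theorem. They are not used in the proofs. The data are
deterministic, which the base theorem permits, and $n_q$ can be arbitrarily
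large.

Throughout, $f$ is the identity, $\|y_j\|_\infty\le1$ and $\rho=1$, so
Assumption~\ref{as:ratio} holds with $C_r=e^4$. Assumption~\ref{as:rsc} will
hold with $\kappa=c=1$. We take $\tau_2=\lambda/2$ and $\kappa_2=e^{-8}/10$, so
that $2C_r^2\kappa_2=1/5<\nu\kappa$. In every example $w^*\in W$ and
\eqref{eq:oldlam} holds.

\paragraph{Example 1: The Sign}
Let $d=1$, $\nu=1/2$, $\delta^*=1$ and $\lambda=n^{-1/2}$. Each sample has $n$
points, half at $1$ and half at $-1$. Then $\Sigma=1$ and
$A(\delta)=\log\cosh\delta$. The pair $\hat\delta=0$, $\hat w_i=1/(2n)$ is a
saddle point. For $w_i^*=(1+x_i\tanh1)/(2n)$ we get $g=0$ and
$H=\frac12\tanh1>0$, so all the printed hypotheses hold. Yet $\|u\|=1$, while
the right side of \eqref{eq:oldbound} tends to zero.

\paragraph{Example 2: The Constant}
Let $d\ge2$ be a power of two, and let $h_1=\one,h_2,\dots,h_d$ be the rows of a
Hadamard matrix. Let $X_q$ contain $d/2$ copies of each of
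$\pm h_2,\dots,\pm h_d$ and $d$ copies of $0$. Then $n_q=d^2$ and
$\Sigma=I-\one\one^\top/d$, which satisfies Assumption~\ref{as:rsc}. With
$h=h_2$, for all real $s$ and $t$,
\[
\nabla A\big((th+s\one)/d\big)=\varphi(t)\,h,\qquad
\varphi(t):=\frac{\sinh t}{d-1+\cosh t}.
\]
Take $\nu=1$, so that $w^*=\hat w$ is optimal and $H=0$. Let
$\delta^*=(h+\one)/d$, so that $k=d/2=\sqrt{n_q}/2$. Put every point of $X_p$ at
$\varphi(1)h$, which makes $g=0$.

Let $\lambda=e^{-8}/d$. Since $\varphi(0)=0$ and $\varphi(1)>\lambda$, some
$t\in(0,1)$ has $\varphi(1)-\varphi(t)=\lambda$. At $\hat\delta=t(h-\one)/d$ the
gradient of $\cL$ is $\lambda h\in\lambda\,\partial\|\hat\delta\|_1$, so we have
a saddle point. The supports of $\hat\delta$ and $\delta^*$ are disjoint, so
$\|u\|\ge\|\delta^*\|=\sqrt{2/d}$. The right side of \eqref{eq:oldbound} is only
$\frac{15}{16}\sqrt{2/d}$.

\paragraph{Example 3: The Threshold}
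Keep $X_q$ from Example 2, with $d$ large. Its points are orthogonal to $\one$,
so $\nabla A$ is orthogonal to $\one$ and is unchanged by shifts along $\one$.
Let $\nu=1/2$, $\lambda=1/d$, $\beta=4e^4\lambda$, and
\[
\delta^*=(\tfrac12+\beta)\mathbf e_1,\qquad
\hat\delta=\tfrac12\mathbf e_1+\tfrac1{2d}\one.
\]
Put half of $X_p$ at $a=\nabla A(\hat\delta)+2\lambda\one$ and half at
$a'=\nabla A(\delta^*)+\lambda\one$. Let $\hat w$ select the first half and
$w^*$ the second. Then $g=\lambda/2$ and
$\nabla\cL(\hat\delta,\hat w)=\lambda\one\in\lambda\,\partial\|\hat\delta\|_1$.

Set $\Delta:=\partial_1A(\delta^*)-\partial_1A(\mathbf e_1/2)$.
Lemma~\ref{lem:curv} gives $\Delta\ge\beta/(2e^4)=2\lambda$. Thus
$\ip{\hat\delta}{a-a'}=\lambda-\Delta/2\le0$, and $(\hat\delta,\hat w)$ is a
saddle point. Also $\Delta\le\beta$, because $\partial_1^2A$ is the variance of
a variable in $[-1,1]$. Therefore
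\[
|H|=\tfrac12\big|\beta\Delta+\lambda\ip{\one}{u}\big|
\le\tfrac12\beta^2+\tau_2\|u\|_1.
\]
Since $\|u\|^2\ge(d-1)/(4d^2)$ and $\beta^2=O(d^{-2})$, coherence holds with
both signs for large $d$. Nevertheless $k=1$ and
$\|u\|/\lambda\ge\frac12\sqrt{d-1}\to\infty$.

\end{document}
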